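# A short convergence proof for kernel approximation via alternating least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares followed by averaging (KALS) approximates a kernel matrix from a few of its entries. Bhardwaj and Karnick state that each iteration shrinks the distance to the top-$r$ eigenspace by a factor $5/8$ and preserves incoherence. We give a short, self-contained proof from Bernstein's inequality and one formula for the update, and it needs fewer samples. The contraction holds for matrices of rank $r$. For higher rank we show that it fails as printed, and the same proof gives it with an additive term when the tail of the matrix is small.

## 1 Introduction

Learning with kernels is expensive because $n$ data points give a kernel matrix with $n^2$ entries. A factorization $K\approx\hat U\hat U^\top$ with $r\ll n$ columns removes most of this cost, provided it can be computed from few entries. The KALS algorithm of Bhardwaj and Karnick [1] computes one by repeatedly improving a Nyström approximation.

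Let $K\in\mathbb R^{n\times n}$, $n\ge2$, be positive semi-definite, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and $\sigma_r>0$. Let $K_r=U^*\Sigma U^{*\top}$ be its best rank $r$ approximation and put $\kappa=\sigma_1/\sigma_r$. If $U$ is an orthonormal basis for the columns of $\hat U$, then $dist(\hat U,U^*)=\|(I-UU^\top)U^*\|=\|U_\perp^{*\top}U\|$, where $\|\cdot\|$ is the spectral norm. We call $\hat U$ *$\mu$-incoherent* if each row of $U$ has norm at most $\mu\sqrt{r/n}$.

The main result of [1, Corollaries 2 and 3] assumes that $U^*$ is $\mu$-incoherent and that entries are sampled independently with probability

$$p\ge C\,\frac{\kappa^2\mu^2r^{2.5}L\log n}{n\,\delta_{2r}^2},\qquad \delta_{2r}\le\frac1{12r\kappa},\qquad L=\log\frac{r\|K\|_F}{\epsilon}.\tag{1}$$

Here $\epsilon$ is a target accuracy, small enough that $L\ge1$. The result says that if the iterate $\hat U^t$ is close to $U^*$ and $\mu_1$-incoherent, then with probability $1-n^{-3}$ the next iterate is $\mu_1$-incoherent and

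$$dist(\hat U^{t+1},U^*)\le\tfrac58\,dist(\hat U^t,U^*).\tag{2}$$

Two points in this statement need care.

- It is derived from a theorem on matrices of rank $r$ [2], but is printed without that hypothesis. In that generality it is false (Example 1).
- Closeness is not quantified, and closeness of subspaces alone is not enough (Example 2). We take it to mean $\|K_r-\hat U\hat U^\top\|\le\sigma_r/10$. When $K$ has rank $r$, the rank $r$ Nyström start satisfies this automatically.

In this paper we prove (2) and the incoherence claim for rank $r$, with the stated constant, probability and sampling rate. The same argument covers matrices near rank $r$, up to an additive term. The proof ends with Section 2.1. It covers the printed algorithm in rank $r$, and every close incoherent start when each step uses fresh samples, as in [2]. Section 2.2 is a supplement showing that fresh samples are unnecessary for these starts too.

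### 1.1 Literature Review

Jain, Netrapalli and Sanghavi [2] treat alternating least squares (ALS) as a perturbed power method and obtain a contraction factor $1/4$. Their proof uses a spectral bound for random bipartite graphs and several further concentration lemmas. The argument in [1] is an outline that appeals to this theorem. Hardt [3] expresses the perturbation through the least squares residual, and adds medians and a smoothed QR step to the algorithm. Gunasekar et al. [4] allow an entrywise small tail. Abbasi and Vaswani [5] improve the sample bound of [2] using the matrix Bernstein inequality.

Our formula (4) is the decomposition used in [2, 3], and Lemma 2 is closest in method to [5]. None of these works treats averaging, which does not inherit a contraction from ALS (Example 2). A proof based on them therefore needs the ALS theorem and then a second argument. We bypass the ALS theorem. An averaged step is a small perturbation of an orthonormal matrix, so distance, incoherence and closeness can all be read from one formula.

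| Analysis | Iteration | Main tools |
|---|---|---|
| [2], invoked in [1] | ALS | power method, random graph spectral bound, concentration lemmas |
| [3] | modified ALS | noisy power method, medians, smoothed QR |
| [5] | ALS | matrix Bernstein estimates |
| Section 2.1 | KALS | Bernstein for two kinds of vector sums, formula (5) |

Table 1: Ingredients of the convergence proofs.

When all entries are observed, a KALS step is a step of scaled gradient descent [6], whose symmetric form is studied in [7]. The facts about the Nyström method behind Lemma 1 are known [8, 9]. Section 2.2 uses the leave-one-out method [10, 11], recently applied to Gauss–Newton iterations in [12]. It also uses a weighted form of an inequality from [13, 14].

## 2 Proposed Proof

**Algorithm 1** (KALS [1])

1. Put each pair $(i,j)$ in $\Omega$ independently with probability $p$.
2. Let $\hat U^0\hat U^{0\top}$ be a Nyström approximation of rank $r$.
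3. For $t=0,\dots,T-1$, set
$$\hat V^{t+1}=\arg\min_V\sum_{(i,j)\in\Omega}\big(K-\hat U^tV^\top\big)_{ij}^2,\qquad \hat U^{t+1}=\tfrac12\big(\hat U^t+\hat V^{t+1}\big).$$

We first write one step $\hat U\mapsto\hat V\mapsto\hat U^+$ in closed form. Rescale so that $\sigma_r=1$. Rows of a matrix are denoted by the matching lower case letter and treated as column vectors. Write $\hat U=UA$ with $U$ orthonormal, and put

$$S=AA^\top,\qquad \hat K=USU^\top,\qquad E=K_r-\hat K,\qquad N=K-K_r,$$
$$P=UU^\top,\qquad P^\perp=I-P,\qquad W=P^\perp U^*,\qquad R=P^\perp K_r.$$

The three quantities we track are

$$d=dist(\hat U,U^*)=\|W\|,\qquad \rho=\|E\|/\sigma_r,\qquad \tau=n\max_{i,j}|N_{ij}|/\sigma_r.$$

Thus $\tau=0$ exactly when $K$ has rank $r$. Suppose $\rho\le1/10$. Since $P^\perp\hat K=0$, and by Weyl's inequality,

$$R=W\Sigma U^{*\top}=P^\perp E,\qquad d\le\|R\|\le\rho,\qquad \|S^{-1}\|\le10/9.\tag{3}$$

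Let $D_j$ be the diagonal matrix with entries $\mathbf 1[(i,j)\in\Omega]/p$. The diagonal entries $\xi_{ij}$ of $\Xi_j=D_j-I$ are independent and centred, with $|\xi_{ij}|\le1/p$ and $\mathbb E\xi_{ij}^2\le1/p$. Put $B_j=U^\top D_jU$.

The normal equations for row $j$ of $\hat V$ read $B_jA\hat v_j=U^\top D_jKe_j$. Substitute $K=PK_r+R+N$ and use $U^\top R=0$. If every $B_j$ is invertible, this gives

$$\hat VA^\top=K_rU+G,\qquad g_j=B_j^{-1}\big(U^\top\Xi_jRe_j+U^\top D_jNe_j\big).\tag{4}$$

As $K_rU=US+EU$, averaging gives $\hat U^+=ZA$, where

$$Z=\tfrac12\big(U+K_rUS^{-1}+GS^{-1}\big)=U+\tfrac12YS^{-1},\qquad Y=EU+G.\tag{5}$$

### 2.1 Theoretical Analysis

Assume that $U^*$ is $\mu$-incoherent and $\tau\le1/100$. Fix any $\mu_1\ge2\mu$ and put $\nu=\mu_1^2r/n$. Both $2\|u_i^*\|$ and $n^{-1/2}$ are then at most $\sqrt\nu$. Call $\hat U$ *good* if $\rho\le1/10$ and $\hat U$ is $\mu_1$-incoherent. The symbols $C_0,C_1$ denote large absolute constants. The induction has three parts:

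1. Initialization: in rank $r$, the Nyström start is good.
2. Sampling: for a good iterate, $G$ is small.
3. Averaging: if $G$ is small, the next iterate is good and closer to $U^*$.

**Lemma 1 (Initialization).** *Let $J$ be a column sampling matrix and suppose $\hat K=KJ(J^\top KJ)_r^\dagger J^\top K$ has rank $r$. If $K$ has rank $r$, then $\hat K=K$.*

*Proof.* We have $\hat K=K^{1/2}\Pi K^{1/2}$, where $\Pi$ projects onto the top $r$ left singular vectors of $K^{1/2}J$. These vectors lie in the $r$-dimensional range of $K$, so they span it. ∎

**Lemma 2 (Sampling).** *Let $\hat U$ be good and independent of $\Omega$, and let $p\ge C_0\kappa^2\nu r\log n$. With probability at least $1-n^{-4}$, all $B_j$ are invertible and*

$$\|G\|\le0.1\,d+1.2\,\tau,\qquad \|g_j\|\le0.1\,\|u_j^*\|+1.2\,\tau/\sqrt n\quad\text{for all }j.\tag{6}$$

*Proof.* We use Bernstein's inequality [15, Theorem 1.6]. Let $M_k$ be independent centred $m_1\times m_2$ random matrices with $\|M_k\|\le b$, and let $\sum\mathbb EM_kM_k^\top$ and $\sum\mathbb EM_k^\top M_k$ have norm at most $v$. Then

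$$\Pr\Big(\big\|\textstyle\sum M_k\big\|\ge s\Big)\le(m_1+m_2)\exp\Big(\dfrac{-s^2/2}{v+bs/3}\Big).$$

Put $\eta=1/(11\kappa)$. Let $X_k$ be fixed matrices with at most $9n^2$ entries, such that $\|X_k\|_F\le6\nu$ and $\sum\|X_k\|_F^2\le18\nu r$. Treat them as vectors, and let the $\xi_k$ be distinct variables among the $\xi_{ij}$. Then

$$\Pr\Big(\big\|\textstyle\sum\xi_kX_k\big\|_F\ge\eta/2\Big)\le10n^2\exp\Big(\dfrac{-p\eta^2}{152\,\nu r}\Big)\le n^{-6}.\tag{7}$$

First let $F_j=[\,U,\ W,\ \sqrt n\,Ne_j/\tau\,]$, with last column zero if $\tau=0$. Since $\|w_i\|\le\|u_i^*\|+\|u_i\|$, its rows satisfy $\|f_i\|^2\le6\nu$. Also $\sum_i\|f_i\|^2\le3r$. So (7) applies to $X_i=f_if_i^\top$ and gives

$$\|F_j^\top\Xi_jF_j\|\le\eta\quad\text{for all }j.\tag{8}$$

Second, (3) gives $|R_{ij}|\le\kappa d\sqrt\nu$ and $\|R\|_F^2\le r\kappa^2d^2$. So (7) applies to $X_{ij}=R_{ij}u_ie_j^\top/(\kappa d)$ and gives

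$$\sum_j\|U^\top\Xi_jRe_j\|^2\le(d/11)^2,\tag{9}$$

which is trivial if $d=0$. The total failure probability is at most $(n+1)n^{-6}\le n^{-4}$.

The first block row of (8) yields

$$\|B_j^{-1}\|\le1.1,\qquad \|U^\top\Xi_jRe_j\|\le\eta\|\Sigma u_j^*\|\le\frac{\|u_j^*\|}{11},\qquad \|U^\top D_jNe_j\|\le\frac{12}{11}\frac{\tau}{\sqrt n}.$$

Inserting these in (4) bounds $\|g_j\|$. Using (9) in place of the middle estimate bounds $\|G\|_F$. ∎

**Lemma 3 (Averaging).** *Let $\rho\le1/10$ and let $G$ be any matrix satisfying (6). Then $\hat U^+=ZA$ has rank $r$, and*

$$d^+\le\tfrac35d+\tfrac34\tau,\qquad \|u_j^+\|\le\max\{\|u_j\|,\,2\|u_j^*\|,\,n^{-1/2}\},\qquad \rho^+\le\tfrac34\rho+2\tau.\tag{10}$$

*Proof.* By (3) and (6), $\|Y\|\le1.1\rho+1.2\tau\le0.122$. The second form of (5) gives $\sigma_r(Z)\ge1-\frac59(0.122)>0.93$. So $U^+=Z(Z^\top Z)^{-1/2}$ is an orthonormal basis for $\hat U^+$, and passing from $Z$ to $U^+$ costs a factor of at most $1/0.93$.

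*Distance.* Since $U_\perp^{*\top}K_r=0$, the first form of (5) gives

$$\|U_\perp^{*\top}Z\|\le\tfrac12d+\tfrac59\|G\|\le\tfrac59(d+1.2\tau).$$

Divide by $0.93$.

*Coherence.* The matrix $K_rUS^{-1}=U+EUS^{-1}$ has norm at most $10/9$, and its columns lie in the span of $U^*$. Its row $j$ therefore has norm at most $\frac{10}9\|u_j^*\|$. Hence

$$\|z_j\|\le\tfrac12\|u_j\|+\tfrac59\big(1.1\|u_j^*\|+0.012\,n^{-1/2}\big),$$

which is at most $0.82$ times the maximum in (10).

*Closeness.* Write $\mathrm{sym}\,M=(M+M^\top)/2$. Expanding $\hat K^+=ZSZ^\top$ gives

$$E^+=\mathrm{sym}\,R-\mathrm{sym}(GU^\top)-\tfrac14YS^{-1}Y^\top.\tag{11}$$

We have $R=P^\perp R$, and $\|RP^\perp\|=\|RU^*W^\top\|\le\rho d$. So every unit vector $x$ satisfies

$$|x^\top Rx|\le\rho\,\|P^\perp x\|\,\|Px\|+\rho d\le0.6\rho.$$

Therefore $\rho^+\le0.6\rho+(0.1\rho+1.2\tau)+0.034(1.1\rho+1.2\tau)\le\frac34\rho+2\tau$. ∎

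**Theorem 1 (Contraction and coherence).** *Let $\hat U^t$ be good. Let step $t$ use a sample independent of $\hat U^t$, with rate at least $C_0\kappa^2\mu_1^2r^2\log n/n$. With probability at least $1-n^{-4}$, the bounds (10) hold, $\hat U^{t+1}$ is good, and*

$$dist(\hat U^{t+1},U^*)\le\tfrac58\max\{dist(\hat U^t,U^*),\,30\tau\}.$$

*In particular, (2) holds when $K$ has rank $r$.*

*Proof.* Combine Lemmas 2 and 3, noting that $\frac35+\frac1{40}=\frac58$ and $\frac3{40}+\frac2{100}<\frac1{10}$. ∎

Condition (1) implies $p\ge144C\kappa^4\mu^2r^{4.5}L\log n/n$. The parameter $\mu_1$ is unspecified in [1] and has order $\kappa\mu\sqrt r$ in [2].

**Corollary 1 (The result of [1]).** *Let $K$ have rank $r$, let $2\mu\le\mu_1\le32\kappa\mu\sqrt r$, and let (1) hold with a large absolute constant $C$.*

*(a) With probability at least $1-n^{-3}$, all iterates of Algorithm 1 are $\mu_1$-incoherent and satisfy (2).*

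*(b) Start instead from any fixed good $\hat U^0$, and split $\Omega$ into $T=\lceil4L\rceil$ independent samples, one per step. Given that the earlier steps succeed, each step satisfies (2) and gives a good iterate with probability at least $1-n^{-4}$. If all steps succeed, $\|K-\hat K^T\|_F\le\epsilon$ for the final approximation $\hat K^T$.*

*Proof.* (a) By Lemma 1, $\rho=d=0$ at the start. On the event of Lemma 2 we get $G=Y=0$, so $\hat U^1=\hat U^0$. All later steps repeat this one.

(b) Define $q$ by $1-(1-q)^T=p$, so that $q\ge p/T\ge p/(5L)$. The union of $T$ independent samples of rate $q$ has the law of $\Omega$. Draw these samples from their conditional law given that their union is $\Omega$. By (1), Theorem 1 applies at rate $q$. The final Frobenius error is at most $\sqrt{2r}\,(3/4)^T\sigma_r/10\le\epsilon$. ∎

Part (a) holds for a degenerate reason, since the start is already exact. The substance of (2) lies in Theorem 1 and part (b).

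### 2.2 Reusing the Sample

Algorithm 1 keeps one sample throughout. We now show that this is harmless for inexact starts too, at the price of one factor of $r$. We still assume $\tau\le1/100$.

**Theorem 2 (Single sample).** *Let $\hat U^0$ be good and independent of $\Omega$, and let $p\ge C_1\kappa^2\mu_1^2r^3\log n/n$. Use the same $\Omega$ in every step. With probability at least $1-T/n^4$, the conclusions of Theorem 1 hold for all $t<T$.*

This rate also follows from (1) when $\mu_1\le32\kappa\mu\sqrt r$.

*Proof.* Put $\ell_i=\max\{\|u_i^0\|,2\|u_i^*\|,n^{-1/2}\}$, so that $\ell_i^2\le\nu$ and $\sum\ell_i^2\le6r$. Call an iterate *admissible* if $\rho\le1/10$ and $\|u_i\|\le\ell_i$ for all $i$. The bounds (10) preserve admissibility.

*Step 1: a uniform version of (9).* Let $\theta=10^{-4}/(\kappa\sqrt r)$. Note that $|N_{ij}|\le\ell_i\ell_j$. Bernstein's inequality with $b=\nu/p$ and $v=6\nu r/p$ shows that the matrices $(\xi_{ij}\ell_i\ell_j)$ and $(\xi_{ij}N_{ij})$ have norm at most $\theta$, except with probability $2n^{-6}$.

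On this event, every $X$ and every $F$ with $\|f_i\|\le\ell_i$ satisfy

$$\sum_j\ell_j^2\|F^\top\Xi_jX\|_F^2=\sum_j\Big\|\sum_i(\xi_{ij}\ell_i\ell_j)\frac{f_ix_i^\top}{\ell_i}\Big\|_F^2\le\theta^2\|X\|_F^2.\tag{12}$$

Taking $F=U$ and $X=W$ proves (9) for all admissible iterates at once. It remains to establish (8) along the run.

*Step 2: stability.* Take two admissible iterates, the second marked by primes. Put $\Delta=\hat K-\hat K'$ and $h=\|\Delta\|_F$. From $P^\perp\Delta=-P^\perp\hat K'$ we get

$$\|P-P'\|_F=\sqrt2\,\|P^\perp P'\|_F\le1.6h.$$

The choice of bases affects neither the update nor (8). Choosing principal vectors gives $\|U-U'\|_F\le\|P-P'\|_F$. Hence

$$\|U-U'\|_F\le1.6h,\qquad\|W-W'\|_F\le1.6h.\tag{13}$$

We claim that if both iterates satisfy (8), and hence (6), then

$$\|\hat K^+-\hat K'^+\|_F\le0.9h.\tag{14}$$

By (4),

$$B_j(g_j-g_j')=(U^\top\Xi_jW-U'^\top\Xi_jW')\Sigma u_j^*-(U^\top\Xi_jU-U'^\top\Xi_jU')g_j'+(U-U')^\top D_jNe_j.$$

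In the first two brackets change one factor at a time and apply (12), using $\|w_i\|\le2\ell_i$ and $\|u_j^*\|,\|g_j'\|\le\ell_j$. The matrix with columns $D_jNe_j$ has norm at most $\tau+\theta$. Thus

$$\|G-G'\|_F\le1.1(6\kappa\theta+\tau)(1.6h)\le0.02h.$$

Now compare the three terms of (11) in Frobenius norm.

- We have $R-R'=-P^\perp\Delta-(P-P')E'$. Since $P^\perp\Delta=P^\perp\Delta P'$ and $\|P'P^\perp\|\le d+d'\le0.2$, the block $P^\perp\Delta P^\perp$ has norm at most $0.2h$. The rest of $\mathrm{sym}(P^\perp\Delta)$ is half the off-diagonal blocks of $\Delta$. So the first term changes by at most $\sqrt{0.25+0.04}\,h+0.16h\le0.7h$.
- Since $\|G'\|\le0.022$, the second term changes by at most $0.02h+0.022(1.6h)\le0.06h$.
- We have $\|Y-Y'\|_F\le h+0.16h+0.02h$. The matrix $M=U^\top U'$ satisfies $\|M-I\|_F\le1.6h$ and $MS'^{-1}-S^{-1}M=S^{-1}U^\top\Delta U'S'^{-1}$. Hence $\|S^{-1}-S'^{-1}\|_F\le5h$. As $\|Y\|,\|Y'\|\le0.122$, the third term changes by at most $0.1h$.

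These bounds add up to less than $0.9h$, proving (14).

*Step 3: leaving one column out.* Let run $0$ be the true run. For $1\le k\le n$, run $k$ starts at $\hat U^0$ and sets $g_k=0$ in every step. It is stopped if it becomes undefined or inadmissible.

Run $k$ does not depend on $\Xi_k$. By (7), each of its admissible iterates with $t<T$ satisfies $\|F_k^\top\Xi_kF_k\|\le\eta/2$. Over all runs, and including Step 1, the failure probability is at most $(nT+2)n^{-6}\le T/n^4$.

We show by induction on $t$ that all runs are admissible, and that each $\hat K$ is within $20\sqrt\nu$ of that of run $0$ in Frobenius norm. This is clear at $t=0$.

Assume it at time $t$. Fix any run and any $j$, and mark run $j$ by primes. By (13), $\|F_j-F_j'\|\le128\sqrt\nu$. Also $\|F_j'\|^2\le3$, $\|D_j^{1/2}F_j'\|^2\le3+\eta\le4$ and $\|D_j^{1/2}\|\le p^{-1/2}$. With $s=128\sqrt{\nu/p}$, each of $F_j^\top D_jF_j$ and $F_j^\top F_j$ is therefore within $4s+s^2$ of its primed version. For large $C_1$,

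$$\|F_j^\top\Xi_jF_j\|\le\eta/2+8s+2s^2\le\eta.$$

So every run satisfies (8), and hence (6). Setting a row of $G$ to zero preserves (6), so Lemma 3 applies to every run and keeps it admissible. By (11), setting $g_k=0$ moves $\hat K^+$ by at most $2\|g_k\|\le2\sqrt\nu$. With (14), the new distance to run $0$ is at most $0.9\cdot20\sqrt\nu+2\sqrt\nu=20\sqrt\nu$. This closes the induction and proves (10) for the true run. ∎

### 2.3 Negative Results

Let $n$ be large and even, and let $r=1$. Let $a$ have all entries $n^{-1/2}$. Let $b$ agree with $a$ on the first half of the coordinates and with $-a$ on the second. Put $K=aa^\top+\lambda bb^\top$ with $0\le\lambda<1$. This is a multiple of the RBF kernel matrix of two points, each repeated $n/2$ times. Here $\mu=\kappa=1$ and $\tau=\lambda$. For fixed $\epsilon$ and $\delta_{2r}$, any constant $p>0$ satisfies (1).

**Example 1 (The additive term cannot be dropped).** Let $\lambda>0$ be arbitrarily small and let $p=1/2$. With one column from each half, the Nyström method returns $\hat U^0=a$, at distance $0$ from $U^*$.

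The next iterate has entries $a_j+\lambda b_jm_j/2$, where $m_j$ is the mean sign of $b_i$ over the sampled entries of column $j$. The variables $b_jm_j$ are independent and symmetric, and each is nonzero with probability tending to $1$. So with probability tending to $1$ both signs occur. Then $\hat U^1$ is not parallel to $a$, and (2) fails for Algorithm 1 itself.

**Example 2 (Closeness of subspaces is not enough).** Let $\lambda=0$, $p=1$ and $\hat U=2(a\cos\phi+b\sin\phi)$, with $\phi>0$ arbitrarily small. Then $\hat V=\frac12a\cos\phi$ spans exactly the right subspace. Yet $\hat U^+=\frac54a\cos\phi+b\sin\phi$, so $d^+\ge\frac45d$.

## 3 Conclusion

We derived the $5/8$ contraction of KALS and the incoherence of its iterates from Bernstein's inequality and formula (5), without using any convergence theorem for ALS. For matrices of higher rank the printed claim is false. When $\tau\le1/100$ and the start is good, the contraction still holds until the distance reaches $30\tau$. It would be useful to replace this entrywise condition on the tail by a spectral one.
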